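\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tZ}{\tilde{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Common and Private Keys Over State-Dependent 3-Receiver Broadcast Channels: New Bounds and Two Capacity Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret key agreement over a discrete memoryless state-dependent 3-receiver broadcast channel without public feedback. The transmitter knows the state non-causally. In the presence of an eavesdropper, it generates a common key for two legitimate receivers and a private key for each of them. We derive a new inner bound in which part of the common key comes from a linear hash aligned with the eavesdropper's observation. When both legitimate outputs depend on the channel input, this bound contains the inner bound of Bahrami \emph{et al.} and, in the corresponding special cases, the key rate of Bunin \emph{et al.} and the confidential message rate of Chia and El Gamal. We also tighten the outer bound of Bahrami \emph{et al.} The new bounds give the full three-key capacity region of two classes: linear deterministic channels over a finite field with shift-invariant state, and channels made of three independent deterministic links, each with an arbitrary noisy wiretap. On a ternary channel the common key capacity is $\frac12\log 6$, while our bound without the aligned hash gives at most $\frac12\log 5$. On a binary family, the bounds of Bahrami \emph{et al.} both miss the common key capacity by an unbounded factor.
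\end{abstract}

\section{Introduction}
The information theoretic study of key agreement began with Maurer \cite{Mau} and Ahlswede and Csisz\'ar \cite{AC}. If the transmitter knows the channel state in advance, the state is itself a source of key material. Khisti, Diggavi and Wornell \cite{KDW} bounded the resulting key capacity for one legitimate receiver. Bunin \emph{et al.} \cite{Bun} improved the lower bound by adding an inner code layer that is conceded to the eavesdropper. For two legitimate receivers, Chia and El Gamal \cite{CE} treated a common confidential message without state, and Nair, El Gamal and Chia \cite{NEC} treated a common message with state but without secrecy. Linear deterministic models were solved for a secret message to one receiver in \cite{ElH}, and for a group key with unlimited public discussion in \cite{Sia}.

Suppose now that a transmitter needs both a group key and an individual key for each of two users, and that no public channel is available. Bahrami, Bereyhi, Salehkalaibar and Aref \cite{BBSA} introduced this three-key problem for state-dependent channels and gave an inner and an outer bound. We know of no later improvement of either bound. Their common key is taken only from a codeword that both receivers decode, and their outer bound does not use the fact that the transmitter cannot choose the state. We remove both limitations:
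\begin{itemize}
\item \emph{Inner Bound}: The common key is also built from the two private layers. If both legitimate outputs depend on the input, the new region contains that of \cite{BBSA}, as well as the rates of \cite{Bun} and \cite{CE} in their settings.
\item \emph{Outer Bound}: Two new inequalities limit the common key by the control that the transmitter has over the outputs.
\item \emph{Capacity Regions}: The bounds coincide for linear channels with shift-invariant state and for independent deterministic links with arbitrary wiretaps. An example shows that the aligned hash cannot be left out.
\end{itemize}
We do not determine the capacity region of a general channel, and we do not treat the feedback model of \cite{BBSA}.

Several of our tools are known. The achievability proof follows the random binning method of Yassaee, Aref and Gohari \cite{YAG}. Matching the bin indices of two private layers is a form of Marton coding, related to \cite{CE,NEC}. Applying one linear map to two sequences in order to control their sum is due to K\"orner and Marton \cite{KM}, and was used for channels with state by Philosof and Zamir \cite{PZ}. Aligning linear public messages with a wiretapper appears in the source model of Vippathalla \emph{et al.} \cite{VCKZ}. The converse uses auxiliary receivers in the sense of Gohari and Nair \cite{GN}, and it uses the independence of the state letters in the spirit of \cite{KELW}. Our contribution is a scheme that imposes the aligned sum through the choice of the channel input, with no public channel, together with a matching converse for the two classes.

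Section II defines the model. Section III states the results and compares them with earlier bounds, and Section IV contains the proofs.

\section{Problem Definition}
All alphabets are finite, logarithms have base 2, and $[x]^+=\max\{x,0\}$. We write $X^n=(X_1,\ldots,X_n)$ and let $\F$ be a finite field. A statement involving the indices $j,k$ is meant for both $(j,k)=(1,2)$ and $(j,k)=(2,1)$.

The state sequence $S^n$ is i.i.d.\ with distribution $p_S$, and the channel $p_{Y_1,Y_2,Z|X,S}$ is memoryless. From $S^n$ and private randomness, the transmitter produces the input $X^n$ and keys $K_0,K_1,K_2$, where $K_i$ takes at most $2^{nR_i}$ values. Receiver $j$ estimates $(K_0,K_j)$ from $Y_j^n$. The eavesdropper observes $Z^n$.

\begin{definition}[\cite{BBSA}]
A triple $(R_0,R_1,R_2)$ of nonnegative rates is achievable if, for every $\epsilon>0$ and all large $n$, some protocol has error probability below $\epsilon$ at both receivers and satisfies
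\begin{align}
I(K_0,K_1,K_2;Z^n)<n\epsilon,\qquad I(K_j;Y_k^n)<n\epsilon,\qquad H(K_i)>n(R_i-\epsilon),\quad i=0,1,2. \label{def}
\end{align}
The achievable triples form the secret key capacity region. The largest $R_0$ in it is the common key capacity.
\end{definition}

\begin{definition}
Receiver $j$ is \emph{reachable} if $p_{Y_j|X,S}(\cdot|x,s)$ depends on $x$ for some state $s$ of positive probability.
\end{definition}

For comparison we recall the inner bound $\cR_{\rm B}$ of \cite[Theorem 1]{BBSA}. Take $p_{U_0,U_1,U_2,X|S}$ with $I(U_1;U_2|U_0,S)=0$, and put $a_0=\min_j I(U_0;Y_j)$ and $a_j=I(U_j;Y_j|U_0)$. Subject to $a_0\ge I(U_0;S)$ and $a_j\ge I(U_j;S|U_0)$, the region is
\begin{equation}\label{old}
\begin{aligned}
R_0&\le[a_0-I(U_0;Z)]^+,\\
R_j&\le[a_j-I(U_j;Y_k,U_k|U_0)]^+,\\
R_0+R_j&\le[a_0+a_j-I(U_0,U_j;Z)]^+,\\
R_0+R_1+R_2&\le[a_0+a_1+a_2-I(U_0,U_1,U_2;Z)-I(U_1;U_2|U_0)]^+.
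\end{aligned}
\end{equation}
The outer bound \cite[Theorem 2]{BBSA} states that $\max\{R_0,R_j\}\le I(X,S;Y_j|Z)$ and $R_j\le I(X,S;Y_j|Y_k)$.

\section{Main Results}
Sub-section III.~A gives the general bounds, sub-section III.~B the capacity regions, and sub-section III.~C the comparison with earlier work.

\subsection{Inner and Outer Bounds}
Consider a distribution $p_S\,p_{V,U_0,U_1,U_2,X|S}\,p_{Y_1,Y_2,Z|X,S}$ with nested auxiliary variables: $V$ is a function of $U_0$, and $U_0$ is a function of $U_1$ and also of $U_2$. If receiver $j$ is not reachable, we require $U_j$ to be a function of $Y_j$. Let $T_j$ be a function of $U_j$ with values in a vector space $\F^\ell$, and put
\[
T=T_1+T_2,\qquad \tZ=(Z,V,T).
\]
For rates $r_V,r_0,r_1,r_2$, define $\sigma(\emptyset)=0$, $\sigma(V)=r_V$, $\sigma(U_0)=r_V+r_0$ and $\sigma(U_j)=r_V+r_0+r_j$.

\begin{theorem}[Inner Bound]
The triple $(R_0,R_1,R_2)$ is achievable if, for some variables as above and some $\alpha,\beta,\gamma,r_V,r_0,r_1,r_2\ge0$, we have $R_0=\alpha+\beta+\gamma$ and
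\begin{gather}
\alpha+r_0\le H(U_0|\tZ),\qquad \gamma\le H(T_1|\tZ),\qquad \alpha+\gamma+r_0\le H(U_0,T_1|\tZ), \label{E1}\\
R_0+R_j+r_0+r_j\le H(U_j|\tZ), \label{E2}\\
R_0+R_1+R_2+\beta+r_0+r_1+r_2\le H(U_1,U_2|\tZ), \label{E3}\\
R_j\le[H(U_j|U_k,Y_k)-r_j-\beta-\gamma]^+, \label{P}
\end{gather}
together with the state constraints
\begin{gather}
\sigma(\Omega)\le H(\Omega|S),\qquad \sigma(\Omega)+\gamma\le H(\Omega,T|S),\qquad \Omega\in\{\emptyset,V,U_0,U_1,U_2\}, \label{S1}\\
\beta+\gamma+r_V+r_0+r_1+r_2\le H(U_1,U_2|S), \label{S2}
\end{gather}
and the decoding constraints
\begin{equation}
r_j\ge H(U_j|U_0,Y_j),\qquad r_0+r_j\ge H(U_j|V,Y_j),\qquad r_V+r_0+r_j\ge H(U_j|Y_j). \label{D}
\end{equation}
If $U_j$ is a function of $Y_j$ for both $j$, the mutual informations in \eqref{def} can be made exponentially small in $n$.
\end{theorem}
\emph{Proof}: See Section IV.~A.

We call this region $\cR$, and write $\cR^\circ$ for the part obtained with $T_1=T_2=0$. The common key has three parts. The part of rate $\alpha$ is a hash of $U_0^n$. For the part of rate $\beta$, the transmitter forces independent hashes of $U_1^n$ and $U_2^n$ to have a fixed sum. Each such key bit uses two bits of the eavesdropper's uncertainty, which explains the extra $\beta$ in \eqref{E3}. For the part of rate $\gamma$, one matrix hashes both $T_1^n$ and $T_2^n$, so the fixed sum is a function of $T^n$. If the eavesdropper already knows $T^n$, each such key bit uses only one bit of its uncertainty.

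\begin{theorem}[Outer Bound]
Fix any channel $p_{Y_1,Y_2,Z,W,J|X,S}$ with the given marginal channels to $Y_1$, $Y_2$ and $Z$. Put $E=(X,S)$ and $\Delta=I(E;W|Z)+I(Y_1;Y_2|W)$. Every achievable triple satisfies, for some $p_{X|S}$,
\begin{gather}
R_j\le I(E;Y_j|Y_k),\qquad R_0+R_j\le I(E;Y_j|Z),\qquad R_0+R_1+R_2\le I(E;Y_1,Y_2|Z), \label{O1}\\
R_0\le\Delta+I(X;Y_1,Y_2,W|S), \label{O2}\\
2R_0+R_1+R_2\le\Delta+I(E;J|Z)+I(E;Y_1,Y_2,W|J)+I(X;J|S). \label{O3}
\end{gather}
\end{theorem}
\emph{Proof}: See Section IV.~B.

\emph{Remark~1:} The inequalities \eqref{O1} already imply the outer bound of \cite{BBSA}. The effect of the state is captured by \eqref{O2} and \eqref{O3}.

\subsection{Capacity Regions}
\begin{definition}
A channel is \emph{linear with shift-invariant state} if
\[
Y_1=M_1D,\qquad Y_2=M_2D,\qquad Z=M_3D,\qquad D=g(X,S)\in\F^m,
\]
for some matrices $M_1,M_2,M_3$ and some function $g$, and the random set $\Sigma=\{g(x,S):x\in\mathcal X\}$ has the same distribution as $\Sigma+d$ for every $d\in\F^m$.
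\end{definition}

The matrices are arbitrary, and $g$ need not be linear. With $D=(X,S)$, the class contains all channels whose outputs are linear in an unrestricted input vector and a uniform state vector. It contains the dirty paper channels $D=X+S$ with $S$ uniform on $\F^m$ and $X$ confined to an arbitrary set. It also contains memories in which an arbitrarily distributed set of cells is stuck at independent uniform values.

Let $W=M_0D$, where the rows of $M_0$ span ${\rm row}(M_1)\cap{\rm row}(M_2)$. Let $T=LD$, where the rows of $L$ span ${\rm row}(M_3)\cap({\rm row}(M_1)+{\rm row}(M_2))$.

\begin{theorem}[Linear Channels]
The secret key capacity region of a linear channel with shift-invariant state is the set of nonnegative triples such that
\begin{equation}\label{cap}
\begin{aligned}
R_j&\le H(Y_j|Y_k),\\
R_0+R_j&\le H(Y_j|Z),\\
R_0+R_1+R_2&\le H(Y_1,Y_2|Z),\\
R_0&\le H(W|Z)+H(Y_1,Y_2|S),\\
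2R_0+R_1+R_2&\le H(W|Z)+H(Y_1,Y_2|Z)+H(T|S),
\end{aligned}
\end{equation}
for some $p_{X|S}$ under which $D$ is uniform on $\F^m$.
\end{theorem}
\emph{Proof}: See Section IV.~C.

All terms in \eqref{cap} other than $H(Y_1,Y_2|S)$ and $H(T|S)$ are determined by matrix ranks.

The second class needs no algebraic structure. It has three links $i=0,1,2$, with separately chosen inputs $X_i$ and independent states $S_i$ of arbitrary distributions. Link $i$ has a legitimate output $O_i=g_i(X_i,S_i)$ and a wiretap output $Z_i$. The wiretap channel is any product $\prod_i p_{Z_i|X_i,S_i}$. The receivers observe $Y_j=(O_0,O_j)$, and $Z=(Z_0,Z_1,Z_2)$.

\begin{theorem}[Independent Links]
Put $e_i=H(O_i|Z_i)$. The secret key capacity region of this channel is the union, over $\prod_i p_{X_i|S_i}$, of the nonnegative triples with
\[
R_j\le H(O_j),\qquad R_0+R_j\le e_0+e_j,\qquad R_0+R_1+R_2\le e_0+e_1+e_2,\qquad R_0\le e_0+\sum_{i=0}^2H(O_i|S_i).
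\]
\end{theorem}
\emph{Proof}: See Section IV.~C.

\emph{Remark~2:} Both regions are achieved with $U_j=Y_j$, so they are unchanged under strong secrecy. Moreover, let $Y_1,Y_2$ be any functions of $(X,S)$ and let $Z$ be arbitrary. Taking $U_j=Y_j$, all other auxiliary variables constant and all auxiliary rates zero shows that \eqref{O1} is tight on the plane $R_0=0$.

\subsection{Comparison With Earlier Bounds}
\begin{proposition}
Suppose that both receivers are reachable.
\begin{enumerate}
\item[(a)] $\cR_{\rm B}\subseteq\cR^\circ$.
\item[(b)] If $Y_1=Y_2=Y$, then $\cR^\circ$ contains $(R_0,0,0)$ for the key rates of \cite[Theorem 1]{Bun}, namely
\[
R_0\le I(U_0;Y|V)-I(U_0;Z|V)-[I(V;S)-I(V;Y)]^+\quad\text{with}\quad I(U_0;Y)\ge I(U_0;S).
\]
\item[(c)] If $S$ is constant, then $\cR^\circ$ contains $(R_0,0,0)$ for the rates of \cite[Theorem 1]{CE}, which satisfy
\[
R_0\le\min_j\{I(U_j;Y_j|V)-I(U_j;Z|V)\}\quad\text{with}\quad I(U_1;U_2|U_0,Z)=0.
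\]
\end{enumerate}
\end{proposition}
\emph{Proof}: See Section IV.~D.

Parts (b) and (c) are written in our nested notation. The constraint in (c) is the constraint of \cite{CE} rearranged by the chain rule. If a receiver is not reachable, its constraints in $\cR_{\rm B}$ can hold only with equality, and we make no general containment claim in that case.

The next result shows that the improvements are strict.

\begin{proposition}
\begin{enumerate}
\item[(a)] Let $S=(S_1,S_2)$ be uniform on $\F_3^2$ and $\mathcal X=\{x\in\F_3^2:x_1+x_2\in\{0,1\}\}$. Let $Y_j=X_j+S_j$ and $Z=Y_1+Y_2$. The common key capacity is $\frac12\log6$, and $\cR$ attains it. Every triple in $\cR^\circ$, and hence in $\cR_{\rm B}$, has $R_0\le\frac12\log5$.
\item[(b)] Let $0<\theta<1$. Let $S_1$ equal $0,1,*$ with probabilities $\frac{1-\theta}2,\frac{1-\theta}2,\theta$, and let $S_2$ be an independent uniform bit. Let $Y_1=X\in\F_2$ if $S_1=*$, and $Y_1=S_1$ otherwise. Let $Y_2=S_2$, and let $Z$ be constant. The common key capacity is $\theta$, and both new bounds attain it. The inner bound of \cite{BBSA} gives at most $\theta^2$, and its outer bound gives $1$.
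\end{enumerate}
\end{proposition}
\emph{Proof}: See Section IV.~E.

\section{Proofs}
We first fix the hashing tool. Embed each auxiliary alphabet in a vector space over $\F$. A \emph{hash of $A$ at rate $r$} is $GA^n$, where $G$ is a uniformly random matrix over $\F$ with $\lfloor nr/\log|\F|\rfloor$ rows. Two distinct sequences collide with probability equal to the reciprocal of the number of hash values. For fixed matrices, put
\[
d(K|B)=\|P_{K,B}-{\rm Unif}_K\times P_B\|_1 .
\]
The following lemma is a version of the leftover hash lemma for several sources (cf.\ \cite[Theorem 1]{YAG}). We include the proof for completeness.

\begin{lemma}
Let $(A_1^n,\ldots,A_t^n,B^n)$ be i.i.d., and let $K$ consist of independent hashes of $A_1,\ldots,A_t$ at rates $\rho_1,\ldots,\rho_t$. Let $\Lambda$ be a function of $(A_1^n,\ldots,A_t^n)$ that takes at most $2^{n\mu}$ values and does not depend on these hash matrices. If
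\[
\mu+\sum_{i\in I}\rho_i<H(A_I|B)\qquad\text{for every nonempty } I\subseteq\{1,\ldots,t\},
\]
then the expectation of $d(K|B^n,\Lambda)$ over the matrices is exponentially small in $n$.
\end{lemma}

\emph{Proof}: For small $\epsilon>0$, keep only the sequences with $p(a_I^n|b^n)\le2^{-n(H(A_I|B)-\epsilon)}$ for all nonempty $I$. By the Chernoff bound, this changes $d$ by an exponentially small amount. Given $b^n$, let $q(\kappa,\lambda)$ be the retained conditional probability of $\{K=\kappa,\Lambda=\lambda\}$, and let $q(\lambda)=\sum_\kappa q(\kappa,\lambda)$. Let $N_I$ be the number of values of the hashes in $I$, and $N$ the number of values of $K$.

Two source tuples that agree exactly in the components in $I$ collide with probability $N_I/N$. Hence
\[
\mathbb E\sum_{\kappa,\lambda}q(\kappa,\lambda)^2\le\frac1N\sum_\lambda q(\lambda)^2+\sum_{I\ne\emptyset}\frac{N_I}{N}\,2^{-n(H(A_I|B)-\epsilon)} .
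\]
Moving the first term to the left gives a bound on $\mathbb E\sum(q(\kappa,\lambda)-q(\lambda)/N)^2$. By the Cauchy--Schwarz inequality,
\[
\mathbb E\sum_{\kappa,\lambda}\Big|q(\kappa,\lambda)-\frac{q(\lambda)}N\Big|\le\Big(2^{n\mu}\sum_{I\ne\emptyset}N_I\,2^{-n(H(A_I|B)-\epsilon)}\Big)^{1/2},
\]
which is exponentially small, uniformly in $b^n$. \hfill$\square$

\subsection{Proof of Theorem 1}
Fix $\eta\in(0,1)$. We first work under the i.i.d.\ distribution $P$ of all the variables, and then build an encoder that imitates it.

\emph{Codebook Generation}: Draw the following hashes, each at $1-\eta$ times the listed rate.
\[
\begin{array}{c|ccccccc}
\text{hash}&F_V&F_0&F_j&K_\alpha&K_j&\Phi_j&\Psi_j\\\hline
\text{source}&V&U_0&U_j&U_0&U_j&U_j&T_j\\
\text{rate}&r_V&r_0&r_j&\alpha&R_j&\beta&\gamma
\end{array}
\]
The hashes $\Psi_1$ and $\Psi_2$ use the same matrix. Apart from this, all matrices are independent. Hashes of rate zero are omitted, so the factor $1-\eta$ makes every inequality needed for Lemma 1 strict. Put
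\[
F=(F_V,F_0,F_1,F_2,\Phi_1+\Phi_2,\Psi_1+\Psi_2).
\]

\emph{Secret Key Generation}: The private keys are $K_1$ and $K_2$, and the common key is $K_0=(K_\alpha,\Phi_1,\Psi_1)$. The pair $(K_0,K_j)$ is a function of $(U_j^n,F)$. In particular, receiver 2 obtains $\Phi_1$ and $\Psi_1$ by subtracting $\Phi_2$ and $\Psi_2$ from the last two components of $F$.

\emph{Independence From The State}: The components of $F$ are independent hashes of $V$, $U_0$, $U_1$, $U_2$, $(U_1,U_2)$ and $T$. Apply Lemma 1 with $B=S$ and $\mu=0$. A subset that includes the source $(U_1,U_2)$, or both $U_1$ and $U_2$, is covered by \eqref{S2}. In any other subset, the sources other than $T$ form a nested chain. Such a subset is covered by \eqref{S1}, with $\Omega$ the largest member of the chain, or $\Omega=\emptyset$ if the chain is empty. Thus $\mathbb E\,d(F|S^n)$ is exponentially small.

\emph{Analysis of Secrecy}: Apply Lemma 1 with $B=\tZ$ and $\mu=0$ to four independent hashes:
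\[
(F_0,K_\alpha)\text{ of }U_0,\qquad \Psi_1\text{ of }T_1,\qquad (F_1,\Phi_1,K_1)\text{ of }U_1,\qquad (F_2,\Phi_2,K_2)\text{ of }U_2.
\]
Subsets that include neither, one, or both of $U_1,U_2$ are covered by \eqref{E1}, \eqref{E2} and \eqref{E3}, respectively. So these hashes are jointly close to uniform and independent of $\tZ^n$. The map $(\Phi_1,\Phi_2)\mapsto(\Phi_1,\Phi_1+\Phi_2)$ is a bijection. For fixed matrices, $F_V$ and $\Psi_1+\Psi_2$ are functions of $\tZ^n$. Therefore $\mathbb E\,d(K_0,K_1,K_2|Z^n,F)$ is exponentially small.

Next let $R_j>0$. Apply Lemma 1 to the single hash $K_j$, with $B=(U_k,Y_k)$ and $\Lambda=(F_j,\Phi_j,\Psi_j)$. Its hypothesis follows from \eqref{P}. Since $F$ is a function of $(U_k^n,\Lambda)$, the quantity $\mathbb E\,d(K_j|Y_k^n,F)$ is exponentially small. If $R_j=0$, it is zero.

\emph{Decoding}: If $U_j$ is a function of $Y_j$, receiver $j$ knows $U_j^n$. Otherwise the receiver is reachable. In that case, draw one more independent hash $C_j$ of $U_j$, at rate
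\[
\delta=\eta(1+r_V+r_0+r_1+r_2),
\]
and suppose for now that the receiver is given $C_j$ and $F$. It looks for the unique $u_j^n$ that is jointly typical with $Y_j^n$ and consistent with $(F_V,F_0,F_j,C_j)$.

There are three kinds of wrong candidates: those with the correct $u_0^n$, those with the correct $v^n$ but a wrong $u_0^n$, and those with a wrong $v^n$. Up to an arbitrarily small slack, their numbers grow with exponents at most $H(U_j|U_0,Y_j)$, $H(U_j|V,Y_j)$ and $H(U_j|Y_j)$ \cite[Ch.~2]{EK}. They must pass independent hash checks whose total rates exceed $r_j$, $r_0+r_j$ and $r_V+r_0+r_j$, respectively, by at least $\eta$. By \eqref{D} and the union bound, the expected error probability tends to zero.

\emph{Encoding}: For given matrices and a value $f$ of $F$, let $\tau(f)$ be the sum of $\|P_{S^n|F=f}-P_{S^n}\|_1$, the error probability, and the three distances $d(K_0,K_1,K_2|Z^n)$, $d(K_1|Y_2^n)$, $d(K_2|Y_1^n)$. The last four terms are computed under $P(\cdot|F=f)$. By the preceding steps, the average of $\tau(f)$ over the matrices and $f\sim P_F$ tends to zero. Fix matrices and a value $f$ with $P_F(f)>0$ for which $\tau=\tau(f)$ is at most this average, and reveal them to everyone as part of the code.

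On observing $s^n$, the transmitter draws $(U_1^n,U_2^n,X^n)$ from $P(\cdot|S^n=s^n,F=f)$, acting arbitrarily if this is undefined. It computes the keys and sends $X^n$. The resulting distribution and $P(\cdot|F=f)$ have the same conditional distribution given $S^n$, so they are within $\tau$ of each other. Hence the error probability and the three distances are at most $3\tau$ in the actual protocol.

For small $d=d(K|B)$ we have $\log|\mathcal K|-H(K|B)\le d\log(|\mathcal K|/d)$ \cite[Lemma 1]{CN}. So the three leakages are $o(n)$, and $H(K_i)\ge n(1-\eta)R_i-o(n)$. If each $U_j$ is a function of $Y_j$, there is no decoding error under $P$. Then $\tau$ and the leakages are exponentially small, and the protocol is complete.

It remains to deliver $C_j$ to a reachable receiver. Choose two maps from states to inputs that differ at only one state, where they give different distributions of $Y_j$. They define a binary-input memoryless channel of positive capacity. So the hashes $C_j$ can be sent reliably in $O(\delta n)$ further channel uses. The new outputs depend on the first $n$ uses only through these hashes, so each leakage grows by at most $2\delta n$. Since $\delta\to0$ as $\eta\to0$, Definition 1 is satisfied. \hfill$\square$

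\subsection{Proof of Theorem 2}
Take a sequence of protocols with $n\to\infty$ and $\epsilon\to0$. Definition 1 involves only the marginal channels, so we may run the protocols on the extended channel. Let $K=(K_0,K_1,K_2)$. By Fano's inequality and \eqref{def},
\[
I(K_1;K_0,K_2)\le I(K_1;Y_2^n)+H(K_0,K_2|Y_2^n)=o(n),
\]
and likewise $I(K_2;K_0)=o(n)$. Hence any set of keys has joint entropy at least $n$ times its sum rate, up to $o(n)$.

Single-letter quantities are evaluated at an independent uniform time index, which is independent of the state at that time. For any tuples $A,B$ of channel outputs,
\begin{align}
I(K;A^n|B^n)&\le H(A^n|B^n)-nH(A|B,E)\le nI(E;A|B), \label{F1}\\
H(A^n)&\ge I(S^n;A^n)+H(A^n|E^n)\ge nI(S;A)+nH(A|E)=n[H(A)-I(X;A|S)]. \label{F2}
\end{align}
Here \eqref{F1} uses the Markov chain $K\to E^n\to(A^n,B^n)$ and the memoryless channel. In \eqref{F2}, the independence of the state letters gives $I(S^n;A^n)\ge\sum_iI(S_i;A_i)\ge nI(S;A)$.

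A set of keys that is decodable from $A^n$ and secret from $B^n$ has entropy at most $I(K;A^n|B^n)+o(n)$. With \eqref{F1}, this proves \eqref{O1}.

From now on let $A=(Y_1,Y_2,W)$. Secrecy and \eqref{F1} give
\[
I(K_0;W^n)\le I(K_0;Z^n)+I(K_0;W^n|Z^n)\le nI(E;W|Z)+o(n).
\]
Since both receivers decode $K_0$,
\begin{align*}
H(K_0|W^n)&\le I(Y_1^n;Y_2^n|W^n)+o(n)\\
&=H(Y_1^n|W^n)+H(Y_2^n|W^n)+H(W^n)-H(A^n)+o(n)\\
&\le n[I(Y_1;Y_2|W)+H(A)]-H(A^n)+o(n).
\end{align*}
Adding these two bounds, we get
\begin{equation}
nR_0\le n\Delta+nH(A)-H(A^n)+o(n). \label{star}
\end{equation}
Together with \eqref{F2}, this proves \eqref{O2}.

In the same way, $I(K;J^n)\le nI(E;J|Z)+o(n)$. As $K$ is decodable from $A^n$, the first inequality of \eqref{F1} yields
\begin{equation}
n(R_0+R_1+R_2)\le nI(E;J|Z)+H(A^n|J^n)-nH(A|J,E)+o(n). \label{star2}
\end{equation}
Applying \eqref{F2} to $J$ gives
\[
H(A^n|J^n)=H(A^n)+H(J^n|A^n)-H(J^n)\le H(A^n)+n[H(J|A)-H(J)+I(X;J|S)].
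\]
Substitute this in \eqref{star2} and add \eqref{star}. The terms $H(A^n)$ cancel. Since $H(A)+H(J|A)-H(J)-H(A|J,E)=I(E;A|J)$, we obtain \eqref{O3}. Finally, pass to a subsequence along which $p_{X|S}$ converges. \hfill$\square$

\subsection{Proof of Theorems 3 and 4}
Write $\cD(p)$ for the region \eqref{cap} under $p=p_{X|S}$. Both direct parts follow from one lemma.

\begin{lemma}
Let $Y_1,Y_2$ be functions of $(X,S)$. Let $W$ be a function of $Y_1$ and also of $Y_2$. Let $T_j\in\F^\ell$ be a function of $Y_j$, and suppose that $T=T_1+T_2$ is a function of $Z$. If
\[
I(Y_1;Y_2|W)=I(Y_1;Y_2|W,T_1,Z)=0
\]
under $p$, then $\cD(p)\subseteq\cR$.
\end{lemma}

\emph{Proof}: Take $V$ constant, $U_0=W$, $U_j=Y_j$ and $r_V=r_0=r_1=r_2=0$. Then \eqref{D} holds, and $\tZ$ is equivalent to $Z$. Put $w=H(W|Z)$ and $c=H(T_1|W,Z)$. The second hypothesis gives $I(Y_1;Y_2|W,Z)\le c$, so
\[
H(Y_1|Z)+H(Y_2|Z)=w+H(Y_1,Y_2|Z)+I(Y_1;Y_2|W,Z)\le w+H(Y_1,Y_2|Z)+c.
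\]
Every triple in $\cD(p)$ therefore satisfies
\begin{equation}
2R_0+R_1+R_2\le w+H(Y_1,Y_2|Z)+\min\{c,H(T|S)\}. \label{two}
\end{equation}
Choose
\[
\alpha=\min\{R_0,w\},\qquad \gamma=\min\{R_0-\alpha,\ c,\ H(T|S)\},\qquad \beta=R_0-\alpha-\gamma.
\]
The bounds $\alpha\le w$ and $\gamma\le c$ give \eqref{E1}, and \eqref{E2} is the second line of \eqref{cap}. If $\beta=0$, then \eqref{E3} is the third line. If $\beta>0$, then $\alpha=w$ and $\gamma=\min\{c,H(T|S)\}$, so \eqref{E3} is \eqref{two}.

The bound $\gamma\le H(T|S)$ gives \eqref{S1}. Since $\beta+\gamma=[R_0-w]^+$, the fourth line of \eqref{cap} gives \eqref{S2}. If $R_0\le w$, then \eqref{P} is the first line. Otherwise it follows from
\[
R_0+R_j\le H(Y_j|Z)\le w+H(Y_j|W)=w+H(Y_j|Y_k),
\]
where the equality uses $I(Y_1;Y_2|W)=0$. \hfill$\square$

For the converses, note the following form of Theorem 2. Suppose that $Y_1,Y_2$ are functions of $(X,S)$, that $W$ is a common function of $Y_1$ and $Y_2$, and that $J=T$ is a common function of $(Y_1,Y_2)$ and $Z$. Put
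\[
\Gamma=H(W|Z)+H(Y_1|W)+H(Y_2|W)+H(W).
\]
Then $\Delta=\Gamma-H(Y_1,Y_2)$. So \eqref{O1} becomes the first three lines of \eqref{cap}, and \eqref{O2}, \eqref{O3} become
\begin{equation}
R_0\le\Gamma-I(Y_1,Y_2;S),\qquad 2R_0+R_1+R_2\le\Gamma-I(T;S). \label{det}
\end{equation}

\emph{Achievability for Theorem 3}: Let $D$ be uniform. Entropies of linear images of $D$ are ranks times $\log|\F|$. The dimension formula for two subspaces therefore gives
\begin{equation}
I(Y_1;Y_2|W)=0,\qquad I(Y_1,Y_2;Z|T)=0. \label{ci}
\end{equation}
Write $L=L_1M_1+L_2M_2$ and put $T_j=L_jY_j$. Then $T=T_1+T_2$, and $T$ is a function of $Z$. By the second identity in \eqref{ci},
\[
I(Y_1;Y_2|W,T_1,Z)=I(Y_1;Y_2|W,T_1,T_2).
\]
This is zero by the first identity, since conditioning on a function of each $Y_j$ preserves their conditional independence. So Lemma 2 applies.

\emph{Converse for Theorem 3}: Let $p$ be the distribution given by Theorem 2 with this $W$ and with $J=T$. Let $\Theta$ be independent and uniform on $\F^m$, and put $D'=D+\Theta$ and $\Sigma'=\Sigma+\Theta$. Then $D'$ is uniform and lies in $\Sigma'$. By shift invariance, $\Sigma'$ is distributed as $\Sigma$ and is independent of $\Theta$.

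Define $p'$ as follows. Given the state, choose a point of $\Sigma$ according to the distribution of $D'$ given $\Sigma'$, and send an input that produces this point. Under $p'$ the vector $D$ is uniform, and for every matrix $M$,
\[
I_{p'}(MD;S)=I(MD';\Sigma')\le I(MD';\Sigma'|\Theta)=I_p(MD;\Sigma)\le I_p(MD;S).
\]
Also $H_p(MD|M'D)\le H_{p'}(MD|M'D)$ for all $M,M'$. Indeed, given $M'D$, the vector $MD$ lies in a coset of $M(\ker M')$, and under $p'$ it is uniform on that coset.

Thus replacing $p$ by $p'$ decreases none of the right-hand sides in \eqref{det} or in the first three lines of \eqref{cap}. Under $p'$, \eqref{ci} gives $\Gamma=H(W|Z)+H(Y_1,Y_2)$ and $H(Y_1,Y_2)-H(T)=H(Y_1,Y_2|Z)$. So \eqref{det} becomes the last two lines of \eqref{cap}. \hfill$\square$

\emph{Proof of Theorem 4}: Take $W=O_0$ and $T_1=T_2=0$. Under a product input distribution the links are independent, so Lemma 2 applies. The first four lines of \eqref{cap} are the stated inequalities. The fifth reads $2R_0+R_1+R_2\le2e_0+e_1+e_2$, which is the sum of the two bounds on $R_0+R_j$.

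Conversely, under any $p_{X|S}$ we have $H(Y_j|Y_k)\le H(O_j)$, $H(Y_j|Z)\le e_0+e_j$ and $H(Y_1,Y_2|Z)\le e_0+e_1+e_2$. Moreover,
\[
\Gamma\le e_0+\sum_iH(O_i),\qquad I(Y_1,Y_2;S)\ge\sum_iI(O_i;S_i),
\]
the latter because the states are independent. So \eqref{det} gives the bound on $R_0$. The resulting bounds depend only on the marginals $p_{X_i|S_i}$, and we may replace $p_{X|S}$ by their product. \hfill$\square$

\subsection{Proof of Proposition 1}
Throughout this proof, $T_1=T_2=0$ and $\gamma=0$.

(a) Take a triple satisfying \eqref{old}, and include $U_0$ in $U_1$ and $U_2$. If $R_0=R_j=0$, replace $U_j$ by $U_0$. The triple still satisfies \eqref{old}, and the constraints on $a_0,a_1,a_2$ still hold. Let $V$ be constant, and set
\[
\alpha=R_0,\qquad \beta=r_V=0,\qquad r_0=\max_jH(U_0|Y_j),\qquad r_j=H(U_j|U_0,Y_j).
\]
Then \eqref{D} holds. The constraints on $a_0$ and $a_j$ read $r_0\le H(U_0|S)$ and $r_j\le H(U_j|U_0,S)$. With $I(U_1;U_2|U_0,S)=0$, they imply \eqref{S1} and \eqref{S2}. Condition \eqref{P} is the second line of \eqref{old}. Conditions \eqref{E1}--\eqref{E3} are the other lines without $[\cdot]^+$.

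Put $b=a_0-I(U_0;Z)=H(U_0|Z)-r_0$. In these other lines, $[\cdot]^+$ can be removed whenever the left side is positive. If the left side is zero, the bracketed expression equals $b$, by our replacement. So we are done if $b\ge0$.

If $b<0$, then $R_0=0$. Take $V=U_0$ instead, and move the rate $r_0$ to $r_V$. This preserves \eqref{P}--\eqref{D}. It also adds $-b$ to each of the bracketed expressions just considered, so \eqref{E1}--\eqref{E3} hold.

(b) Take $U_1=U_2=U_0$, $\alpha=R_0$, $\beta=r_1=r_2=0$, and
\[
r_V=\min\{H(V|S),H(V|Y)\},\qquad r_0=H(U_0|Y)-r_V.
\]
Then \eqref{D} holds because $r_V\le H(V|Y)$. The state constraints hold because $r_V\le H(V|S)$ and $H(U_0|Y)\le H(U_0|S)$. The remaining conditions reduce to $R_0\le H(U_0|V,Z)-r_0$, which is the stated rate.

(c) Put $b_j=H(U_j|U_0,Z)-H(U_j|U_0,Y_j)$. If $b_j<0$, replacing $U_j$ by $U_0$ increases the $j$th rate and preserves the constraint. So assume $b_1,b_2\ge0$, and take
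\begin{gather*}
\beta=\min\{R_0,b_1,b_2\},\qquad \alpha=R_0-\beta,\qquad r_V=H(V),\\
r_0=H(U_0|V,Z)-\alpha,\qquad r_j=H(U_j|U_0,Z)-\beta.
\end{gather*}
If $\alpha>0$, then for some $j$ we have $\alpha=R_0-b_j\le H(U_0|V,Z)-H(U_0|V,Y_j)$. Hence $r_0\ge0$. Next, $\beta\le b_j$ and $r_0+r_j=H(U_j|V,Z)-R_0\ge H(U_j|V,Y_j)$ give \eqref{D}. Since $I(U_1;U_2|U_0,Z)=0$, conditions \eqref{E1}--\eqref{E3} hold with equality. As $S$ is constant, they imply \eqref{S1} and \eqref{S2}. \hfill$\square$

\subsection{Proof of Proposition 2}
Both channels are linear with shift-invariant state, with $D=(Y_1,Y_2)$ and $W$ constant.

(a) Here $T=Z$, and for uniform $D$ we have $H(Y_j|Z)=H(Y_1,Y_2|Z)=\log3$. Also $H(T|S)\le1$ and $H(Y_1,Y_2|S)\le\log6$, with equality when $X$ is uniform and independent of $S$. By Theorem 3, the common key capacity is $\frac12\log6$.

Now take a triple in $\cR^\circ$, so that $\gamma=0$. Add the first inequality of \eqref{E1} to \eqref{E3}. By \eqref{S1} and \eqref{D}, $r_0+r_j\ge H(U_j|Y_j)-H(V|S)$. Therefore
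\begin{equation}
2R_0\le2H(U_0|V,Z)+H(U_1,U_2|U_0,Z)+2H(V|S)-\sum_j\big[H(U_0|Y_j)+H(U_j|U_0,Y_j)\big]. \label{ex}
\end{equation}
As $Z$ is a function of $(Y_1,Y_2)$,
\begin{align*}
H(U_1,U_2|U_0,Z)-\sum_jH(U_j|U_0,Y_j)&\le I(U_1,U_2;Y_1,Y_2|U_0,Z)\\
&\le H(Y_1|U_0)+H(Y_2|U_0)-H(Z|U_0).
\end{align*}
We also have the identities
\begin{align*}
H(Y_j|U_0)-H(U_0|Y_j)&=H(Y_j)-H(U_0),\\
H(U_0|V,Z)&=H(U_0)+H(Z|U_0)-H(V)-H(Z|V).
\end{align*}
Let $\bar S=S_1+S_2$, which is uniform on $\F_3$. Substituting in \eqref{ex} gives
\begin{align*}
2R_0&\le H(Y_1)+H(Y_2)+H(Z|U_0)-2H(Z|V)-2I(V;S)\\
&\le2\log3-H(Z|V)-2I(V;\bar S)=2H(\bar S|V)-H(Z|V).
\end{align*}

It suffices to show that $2H(\bar S)-H(Z)\le\log5$ for every joint distribution with $Z-\bar S\in\{0,1\}$. For a fixed distribution of $\bar S$, the entropy $H(Z)$ is concave in $p_{Z|\bar S}$. So we may assume that $Z$ is a function of $\bar S$. Its preimages have sizes $n_z\le2$ with $\sum_zn_z=3$. By Jensen's inequality,
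\[
2H(\bar S)-H(Z)=H(Z)+2H(\bar S|Z)\le\sum_zp(z)\log\frac{n_z^2}{p(z)}\le\log\sum_zn_z^2\le\log5 .
\]
Both receivers are reachable, so by Proposition 1 the bound also holds for $\cR_{\rm B}$.

(b) Here $T$ is constant and $H(Y_1,Y_2|S)\le\theta$, with equality when $X$ is uniform and independent of $S$. The other inequalities in \eqref{cap} allow $R_0=1$, so the common key capacity is $\theta$. The outer bound of \cite{BBSA} is $\max_{p_{X|S}}\min_jH(Y_j)=1$.

In $\cR_{\rm B}$, the constraint $I(U_0;Y_2)\ge I(U_0;S)$ forces $I(U_0;S_1|S_2)=0$. Since $S_1$ and $S_2$ are independent, $U_0$ is independent of $S_1$. Given $U_0$, each value of $Y_1$ then has probability at least $(1-\theta)/2$. The binary entropy function satisfies $h(t)\ge4t(1-t)$, so
\[
R_0\le I(U_0;Y_1)\le1-h\Big(\frac{1-\theta}2\Big)\le\theta^2 .
\]
\hfill$\square$

\end{document}
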